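\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}
\theoremstyle{remark}
\newtheorem{theorem}{\indent\emph{\textbf{Theorem}}}
\newtheorem{corollary}{\indent\emph{\textbf{Corollary}}}

\begin{document}

\title{Quantum algorithm for approximate frequent itemset mining\\ beyond Grover search and hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The costly part of association rules mining is finding the itemsets whose support reaches a threshold. With a fixed additive tolerance $\epsilon$, Grover search finds a frequent pair among $M$ items in time about $M$, and locality-sensitive hashing lowers the exponent by order $\epsilon$. Using read--write quantum random access memory, we lower it by $c=\Omega(\epsilon^{2/3}/\log^2(1/\epsilon))$ on every database. For fixed $k\ge2$, our algorithm lists the frequent $k$-itemsets in time $\Ot(M^{(1-c)k/2}\sqrt{t+1}+tM^{k/100})$, where $t$ counts the $k$-itemsets whose support is at least the threshold minus $\epsilon$. It samples pure states whose amplitudes are the entries of low-rank matrices, which we construct from the database. The same saving holds for $(1+\epsilon)$-approximate closest pair in Hamming space and for approximate MAX-SAT. The results are asymptotic, and they improve on hashing for sufficiently small $\epsilon$.
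\end{abstract}

\maketitle

\emph{Introduction.---}Grover search and amplitude amplification \cite{Grover,AA} take the square root of the cost of exhaustive search. The best classical algorithms are seldom exhaustive, so it is important to know which of their savings a quantum computer can keep. A basic test case is to find, among $M$ binary vectors, a pair whose normalized inner product is within $\epsilon$ of the largest. Two classical methods beat $M^2$. Locality-sensitive hashing \cite{IM} takes time $M^{2-\Theta(\epsilon)}$, and a saving linear in $\epsilon$ is the limit of that approach \cite{ALRW}. The polynomial method does better: Valiant obtained $M^{2-\Omega(\sqrt\epsilon)}$ \cite{Valiant}, and Alman, Chan and Williams obtained $M^{2-\widetilde\Omega(\epsilon^{1/3})}$ \cite{ACW}.

Hashing combines well with quantum search \cite{LMP,CL} and gives time $M^{1-\Theta(\epsilon)}$. To our knowledge, this is the best previous quantum bound. The polynomial method does not combine in the same way. It uses fast matrix multiplication to process $b\times b$ pairs together, which takes time at least $b$, and Grover search already handles these pairs in time $b$. For the exact problem in polylogarithmic dimension, time $M^{1-o(1)}$ is necessary under a quantum strong exponential time hypothesis \cite{ACLWZ}.

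This pair problem is the bottleneck of association rules mining (ARM) \cite{Apriori}, where the vectors are items and the inner products are supports. Yu, Gao, Wang and Wen \cite{Yu1} proposed to turn the matrix $S$ of supports into the pure state proportional to $\sum_{ij}S_{ij}|i\rangle|j\rangle$, so that measurements reveal the large entries. Their speedup requires $S$ to be nearly of low rank and to have few significant entries. Their later algorithm \cite{Yu2} needs neither assumption. It finds $t$ frequent itemsets among $M_c$ candidates with about $\sqrt{M_ct}/\epsilon$ queries, which is the Grover bound.

In this letter, we show that the pure-state idea beats both Grover search and hashing on arbitrary databases. For a fixed tolerance $\epsilon$, and with read--write quantum memory, we save $\Omega(\epsilon^{2/3}/\log^2(1/\epsilon))$ in the exponent (Theorem~\ref{th:main}). We do not assume low rank. We create it by applying a Chebyshev polynomial, as in \cite{Valiant,ACW}, to the supports of the pairs that survive a random intersection of transactions \cite{IM,SM}. To prepare the resulting state quickly, we adapt the recent unitary synthesis construction of \cite{OpenAI} to tables of polynomial size. The same method also finds strongly correlated pairs against a polynomially weaker background, with a saving that does not depend on the strength of the correlation, provided that strength is at least a small inverse power of $M$ (Theorem~\ref{th:lev}).

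\emph{Review of ARM.---}A database of $N$ transactions over $M$ items is a matrix $D\in\{0,1\}^{N\times M}$. The support $\supp(X)$ of an itemset $X$ is the fraction of rows that have a 1 in every column of $X$. A rule $A\Rightarrow B$ has support $\supp(A\cup B)$ and confidence $\supp(A\cup B)/\supp(A)$. Rules are read off from the itemsets whose support is at least a threshold $\sigma$, which are called frequent. As in sampling algorithms \cite{Toivonen}, we allow a tolerance $\epsilon\le\sigma$. To \emph{mine the frequent $k$-itemsets} is to list all $k$-itemsets of support at least $\sigma$ and none of support below $\sigma-\epsilon$.

The database is accessed through the oracle $|i\rangle|j\rangle|a\rangle\mapsto|i\rangle|j\rangle|a\oplus D_{ij}\rangle$. Time counts oracle calls, elementary gates and random access gates. A random access gate swaps a work qubit with the memory qubit addressed by a register. This is the model of the time-efficient algorithms in \cite{Ambainis,ACLWZ}, and it is stronger than read-only quantum access to classical data. Classical computations run reversibly in it with polylogarithmic overhead. The notation $\Ot$ hides polylogarithmic factors and constants that depend on fixed parameters. ``With high probability'' means with probability $1-o(1)$.

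We use two standard tools. First, a known unit vector of dimension $n$ can be stored in time $\Ot(n)$ so that it can then be prepared in time $\Ot(1)$ \cite{KP}. Second, if a circuit gives a recognizable good output with probability at least $p$, then $\Oh(p^{-1/2}\log(1/\eta))$ uses of the circuit, its inverse and the test raise this probability to $1-\eta$. Only the lower bound $p$ must be known \cite{YLC}.

\emph{Pure states of low-rank matrices.---}Write $|W\rangle=\sum_{ij}W_{ij}|i\rangle|j\rangle$. If $W=Q_1CQ_2^T$, where $C$ is $d\times d$ and $Q_1,Q_2$ are isometries, then
\begin{equation}\label{eq:vec}
|W\rangle=(Q_1\otimes Q_2)|C\rangle .
\end{equation}
So we need to apply a known isometry quickly. Methods based on Grover search take time about $\sqrt d$ \cite{Rosenthal}, which is too slow here. The construction of \cite{OpenAI} takes polylogarithmic time, but its table has quasipolynomial size. We need the following trade-off between the two.

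\begin{theorem}\label{th:table}
For each fixed $0<\gamma\le\frac12$ there is an exponent $f(\gamma)\ge3$, with $f(\gamma)=\Oh(\gamma^{-1}\log^2(1/\gamma))$, such that the following holds. Given a $b\times d$ isometry $Q$, a deterministic classical algorithm computes a table in time $\Ot(bd^{f(\gamma)})$. Reading this table, a circuit independent of $Q$ applies $Q$ with operator-norm error $\eta$ in time $\Ot(d^\gamma)$. Both bounds hide powers of $\log(b/\eta)$.
\end{theorem}

Steps 2 and 3 of the proof follow \cite{OpenAI}, with one phase for each group of coordinates in place of one phase for each coordinate. The other steps keep the table small.

\begin{proof}
A \emph{network of block size $s$} is a product of unitary layers on $\mathbb C^w$. After reordering coordinates, each layer is a direct sum of blocks of order at most $s$. We call $w$ the width and the number of layers the depth. A \emph{corner} is a submatrix of a network, with rows and columns taken in any order. Corners obey four rules.

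(a) Adjoints, products and direct sums of corners are corners. Widths add, and depths add only for products. For a product, identify the outputs of one factor with the inputs of the next and keep all other coordinates disjoint.

(b) A combination of fewer than $s$ corners, with nonnegative weights of sum at most 1, is a corner. Take their direct sum with a zero matrix and add a splitting layer and a merging layer.

(c) Replacing every singular value $x$ of a corner by $\sin((2j+1)\arcsin x)$ gives a corner of the same width and $\Oh(j)$ times the depth. This is oblivious amplitude amplification \cite{GSLW}, whose reflections are diagonal layers.

(d) A contraction with at most $\nu$ columns and $w\ge\nu$ rows is a corner with block size $2\nu$, width $\Oh(w)$ and depth $\Oh(\log(2w/\nu))$. To see this, extend it to an isometry with $\nu$ columns and $2^j\nu$ rows. Take QR factorizations $Q_1R_1$ and $Q_2R_2$ of its upper and lower halves. Complete the isometry $\binom{R_1}{R_2}$ to a unitary of order $2\nu$, and recurse on $Q_1$ and $Q_2$.

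By (d), it suffices to treat a unitary whose order $n\le4d$ is a power of two. Let $K$ be a large power of two, to be chosen in terms of $\gamma$. Take a prime $p\in(K,2K]$ and put
\[
\nu=n/K,\quad J=\lceil64\ln K\rceil,\quad\lambda=\lceil\log_2(14J)\rceil<p .
\]
If $\nu<p^{\lambda+1}$, then $n$ is bounded, and Givens rotations give a network of block size 2 and bounded depth. Otherwise, steps 1--4 express the unitary as a corner with block size $2\nu$.

1. \emph{Find a block of small norm.} Let $U$ be unitary of order $n'$, where $2\nu<n'\le n$, and let $m=\lfloor n'/32\rfloor$. We claim that the columns can be reordered so that
\[
U=\begin{pmatrix}A&B\\C&L\end{pmatrix},\qquad L\in\mathbb C^{m\times m},\quad\|L\|\le\tfrac12 .
\]
The last $m$ rows have columns $v_i$ with $\sum_iv_iv_i^\dagger=I$. We select $m$ of them by the barrier method of \cite{BSS}. Let $V$ be the sum of $v_iv_i^\dagger$ over the selected columns, and let $\Phi_u=\tr(u-V)^{-1}$. We maintain $\|V\|<u$ and $\Phi_u\le8n_0$, where $n_0=m$, starting from $V=0$ and $u=\frac18$. Put $u'=u+\frac1{8m}$, $R=(u'-V)^{-1}$ and
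\[
\beta_i=\frac{v_i^\dagger R^2v_i}{\Phi_u-\Phi_{u'}}+v_i^\dagger Rv_i .
\]
Since $\Phi_u-\Phi_{u'}\ge\tr R^2/(8m)$, we have $\sum_i\beta_i\le16m$. Hence some unselected column has $\beta_i\le16/31$. Any column with $\beta_i<1$ satisfies $\|V+v_iv_i^\dagger\|<u'$, and by the Sherman--Morrison formula the new potential is
\[
\Phi_{u'}+\frac{v_i^\dagger R^2v_i}{1-v_i^\dagger Rv_i}\le\Phi_u .
\]
After $m$ selections, $\|L\|^2=\|V\|<\frac14$.

2. \emph{Remove that block.} For a diagonal unitary $z$ of order $m$, define $F=A+Bz(I-Lz)^{-1}C$ and
\[
P_1=\sum_{j\ge0}C^\dagger\bar z(L^\dagger\bar z)^j,\qquad P_2=\sum_{j\ge0}Bz(Lz)^j .
\]
For any vector $\phi$, put $\psi=(I-Lz)^{-1}C\phi$. Then $U(\phi,z\psi)=(F\phi,\psi)$, so $F$ preserves norms and is unitary. By definition $z\psi=P_1^\dagger\phi$. Applying $U^\dagger$ gives $B^\dagger F\phi+L^\dagger\psi=z\psi$, that is, $\psi=P_2^\dagger F\phi$. Now let $U(x,y)=(x',y')$. Preservation of inner products gives $\langle\phi,x+P_1y\rangle=\langle F\phi,x'+P_2y'\rangle$ for all $\phi$. Therefore
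\begin{equation}\label{eq:feedback}
F(x+P_1y)=x'+P_2y' .
\end{equation}

Split the $m$ coordinates into at most $K$ groups of size at most $\nu$, numbered $g=1,2,\dots$. For $\xi\in\mathbb F_p^{\lambda+1}$, let $z(\xi)$ act on group $g$ as $\exp(\frac{2\pi i}p\sum_{e=0}^\lambda\xi_eg^e)$. For $a=1,2$, let $P_a'$ consist of the terms $j<\lambda$ of $P_a$, so that $\|P_a-P_a'\|\le2^{1-\lambda}$. Define
\[
E_a(x,y)=p^{-(\lambda+1)/2}\sum_\xi|\xi\rangle\otimes\big(x+P_a'(\xi)y\big).
\]
Averaging over $\xi_0$ makes terms of different degrees in $z$ orthogonal. Their squared norms telescope, because $B^\dagger B=I-L^\dagger L$ and $CC^\dagger=I-LL^\dagger$. For example,
\[
\|E_2(x,y)\|^2=\|x\|^2+\|y\|^2-\mathbb E_\xi\|(Lz)^\lambda y\|^2 .
\]
Thus $(1-4^{-\lambda})I\le E_a^\dagger E_a\le I$. With $\mathcal F=\bigoplus_\xi F(\xi)$, Eq.~(\ref{eq:feedback}) gives $\|\mathcal FE_1-E_2U\|\le4\cdot2^{-\lambda}$. Hence
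\begin{equation}\label{eq:reduce}
\|E_2^\dagger\mathcal FE_1-U\|\le5\cdot2^{-\lambda}.
\end{equation}

3. \emph{Implement $E_1$ and $E_2$.} Write $E_a$ in the Fourier basis of $\xi$. A product of at most $\lambda$ phases has frequency $\pm\sum(1,g,\dots,g^\lambda)$, summed over a multiset of groups, with the sign fixed by $a$. By Newton's identities, the frequency determines the multiset. Every term acting on group $g$ of $y$ contains the phase of $g$. Split the coordinates of $x$ into at most $K$ groups of size at most $\nu$ as well. These contribute only at frequency zero, with one entry per row. So every row of $E_a$ meets at most $\lambda$ groups of columns.

Apply (d) to each group of columns and take the direct sum. Let $\theta=\pi/(4\lambda+2)$. For each row, add its at most $\lambda$ nonzero copies with coefficient $\sin\theta$. Since $\lambda\sin^2\theta\le1$, this takes one layer of blocks of order $2K+1$. The resulting corner is $E_a\sin\theta$.

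Now use (c) with $j=\lambda$. A singular value $1-\zeta$ of $E_a$ has $\zeta\le4^{-\lambda}$. Convexity gives $\arcsin((1-\zeta)\sin\theta)\ge\theta-\zeta\tan\theta$, so the new singular value is at least $\cos2\zeta\ge1-\zeta$. After one more layer for the Fourier transform, we have a corner within $4^{-\lambda}$ of $E_a$. Its depth is $\Oh(\lambda^2\log K)$ and its width is $nK^{\Oh(\lambda)}$.

Substitute these corners in (\ref{eq:reduce}), and repeat steps 1--3 for every $F(\xi)$ in parallel. Each repetition removes at least $1/64$ of the order, so after at most $J$ repetitions the order is at most $2\nu$. The errors add up to at most $7J2^{-\lambda}\le\frac12$. Thus every unitary of order $n$ is within $\frac12$ of a corner with block size $2\nu$, depth $\Oh(\log^3K)$ and width $nK^{\Oh(\lambda J)}$.

4. \emph{Remove the error.} By the singular value decomposition, a square contraction is the mean of two unitaries. So every contraction $X$ of order $n$ is also within $\frac12$ of such a corner $\widetilde X$. Start from the target unitary $X_0$ and put $X_{j+1}=2(X_j-\widetilde X_j)$. Each $X_j$ is a contraction, and
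\[
X_0=\sum_{j<\log_2K}2^{-j}\widetilde X_j+X_{\log_2K}/K .
\]
Cut $X_{\log_2K}$ into $\nu\times\nu$ blocks. The last term above is the mean of its $K$ cyclic block diagonals, so it is a corner by (a), (b) and (d). We have written $X_0$ as a combination of corners with total weight below 3. As $\sin(\pi/10)<\frac13$, rule (b) makes $X_0\sin(\pi/10)$ a corner. Rule (c) with $j=2$ turns it into exactly $X_0$. The bounds on depth and width keep their form.

5. \emph{Recurse.} After merging small blocks and padding, this network has $K^{\Oh(\lambda J)}$ blocks of order $2n/K$. Treat each of them in the same way and combine the results by (a). There are at most $\log n/\log(K/2)$ rounds, each multiplying the depth by $\Oh(\log^3K)$. This factor is at most $(K/2)^\gamma$ for a suitable $K$ with $\log K=\Oh(\gamma^{-1}\log(1/\gamma))$. The final network has block size 2, depth $\Oh(n^\gamma)$ and width $\Oh(n^{\Oh(\lambda J)})$, where $\lambda J=\Oh(\gamma^{-1}\log^2(1/\gamma))$.

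6. \emph{Compile and run.} Hold the coordinate index in a register of logarithmic length. Each layer consists of an index permutation, a one-qubit gate that depends on the other index bits, and the inverse permutation. Storing the permutations, their inverses and the gates makes a layer cost $\Ot(1)$. As the corner $Q$ is an isometry, no amplitude ends outside its output coordinates.

Building the table takes matrix products, inverses of polynomially conditioned matrices, and QR and singular value factorizations. The factorizations need only small residuals, which are obtained deterministically in time polynomial in the order and the number of bits \cite{GVL}. The test in step 1 has constant slack. After each operation, round the result and treat the nearest unitary, isometry or contraction as the exact input of the next. Each round magnifies errors by a factor depending only on $K$, so $\Oh(\log(b/\eta))$ bits suffice. The time is $\Ot(bd^{\Oh(\lambda J)})$.
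\end{proof}

A table costs more than a Grover search of the block it describes, so it must be reused many times. We arrange this by nesting searches, as in \cite{BDH}.

\begin{theorem}\label{th:search}
Fix $0<\gamma\le\frac12$. Let $\mathcal X,\mathcal Y$ be index sets with $|\mathcal X||\mathcal Y|=Z$, each of size at least $Z^{1/3}$. Suppose that $t$ pairs $(i,j)$ are \emph{marked}, and that marks are computable deterministically in time $T$. Let vectors $u_{hi},v_{hj}\in\mathbb R^d$ define weights
\[
\mu_{ij}=\sum_{h=1}^H(u_{hi}\cdot v_{hj})^2,
\]
with $\mu_{ij}\le1$ for every unmarked pair. For some $G>1$, call a pair \emph{heavy} if $\mu_{ij}\ge G^2$. Suppose that an integer $\Lambda\le Z^{1/4000}$ bounds $H$, $G$, $T$, $d^{f(\gamma)}$ and the magnitudes of the vector entries, and that each vector is computable deterministically in time $\Ot(\Lambda)$. Put $\kappa=(d^\gamma+T)/G$. Then, with high probability:

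(i) if a heavy pair exists, a marked pair can be found in time $\Ot(\kappa\sqrt Z)$;

(ii) a list of marked pairs containing all heavy pairs can be found in time $\Ot(\kappa\sqrt{Z(t+1)}+tZ^{1/100})$.
\end{theorem}

\begin{proof}
Put $b=\Lambda^3$ and $\Gamma=\Lambda^5$. Cut both index sets into blocks of size $b$. Tile $\mathcal X\times\mathcal Y$ by \emph{cells}, each the product of $\Gamma^2$ blocks of $\mathcal X$ and $\Gamma^4$ blocks of $\mathcal Y$. A cell has $\Gamma^6b^2=\Lambda^{36}$ pairs. Padding with unmarked zero vectors at most doubles each index set. Numerical errors and failure probabilities below are made smaller than $Z^{-10}$, at polylogarithmic cost.

1. For a block $X$ and each $h$, factor the $b\times d$ matrix with rows $u_{hi}$ as $Q_{hX}R_{hX}$, where $Q_{hX}$ is an isometry. Store $R_{hX}$ and the table of $Q_{hX}$ from Theorem~\ref{th:table}. This takes time $\Ot(Hb\Lambda)\le\Ot(\Gamma)$. Blocks $Y$ of $\mathcal Y$ are treated likewise.

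2. Given the tables of $X$ and $Y$, compute and store the matrices $C_h=R_{hX}R_{hY}^T$. This takes time $\Ot(Hd^3)\le\Ot(b/G)$. If $\sum_h\|C_h\|_F^2<1$, there is no heavy pair in $X\times Y$ and we stop. Otherwise prepare the normalized state $\sum_h|h\rangle|C_h\rangle$ and apply $Q_{hX}\otimes Q_{hY}$, controlled on $h$. By (\ref{eq:vec}), this produces in time $\Ot(d^\gamma)$ the state proportional to
\[
\sum_h\sum_{i\in X,\,j\in Y}(u_{hi}\cdot v_{hj})\,|h\rangle|i\rangle|j\rangle .
\]
The pair $(i,j)$ appears with probability proportional to $\mu_{ij}$. Heavy pairs are marked, and unmarked pairs have total weight at most $b^2$. So if $X\times Y$ contains a heavy pair, a marked pair appears with probability at least $G^2/(G^2+b^2)$. Amplification finds one in time $\Ot(\kappa b)$.

3. To search a cell, first build the tables of its $\Gamma^2$ blocks $X$, in time $\Ot(\Gamma^3)$. For a given block $Y$, build its table and amplify step 2 over the choice of $X$. This takes time $\Ot(\Gamma+\Gamma\kappa b)$. Then amplify over the $\Gamma^4$ choices of $Y$. Since $\kappa b\ge1$, the total is $\Ot(\kappa b\Gamma^3)$, which is $\Ot(\kappa)$ times the square root of the cell size. Each amplification only reads the tables built outside it. It reflects only its own workspace, whose size is bounded by the time of the subroutine being amplified.

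4. Amplifying over all cells proves (i). For (ii), place the cells at the leaves of a balanced binary tree. Test a node by searching the cells below it, and visit its children only if a marked pair is returned. At depth $e\ge1$ we test at most $\min(2^e,2t)\le\sqrt{2^{e+1}t}$ nodes, each in time $\Ot(\kappa\sqrt{Z/2^e})$. With high probability, every cell with a heavy pair is reached and accepted. At most $t$ cells are accepted. We check all their pairs in time $\Ot(t\Lambda^{36}T)\le\Ot(tZ^{1/100})$.
\end{proof}

\emph{Quantum Algorithm.---}

\emph{1. Mining frequent itemsets.} We now construct weights for an arbitrary database. A Chebyshev polynomial separates two supports best when it has to stay bounded only on a short window. Random intersections suppress the pairs that lie below the window, and they increase only $H$, not the rank $d$.

\begin{theorem}\label{th:main}
For each fixed $0<\epsilon\le\frac12$ there is
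\[
c(\epsilon)=\Omega\big(\epsilon^{2/3}/\log^2(1/\epsilon)\big)
\]
with the following property. Fix $k\ge2$. For every database and every $\sigma\in[\epsilon,1]$, the frequent $k$-itemsets can be mined with tolerance $\epsilon$, with high probability, in quantum time
\[
\Ot\big(M^{(1-c(\epsilon))k/2}\sqrt{t+1}+tM^{k/100}\big).
\]
Here $t$ is the number of $k$-itemsets of support at least $\sigma-\epsilon$, and it need not be known.
\end{theorem}

\begin{proof}
Let $a>0$ be a small absolute constant, chosen in step 5. Decreasing the tolerance only makes the task stricter and $t$ smaller, so we may assume that $\epsilon$ is small in terms of $a$. We may also assume that $M$ is large. Put $Z=M^k$, $\ell=\ln(1/\epsilon)$ and
\[
r=\Big\lceil\frac{a\ln Z}{\ell}\Big\rceil,\quad q=\Big\lceil\frac{a\epsilon^{1/3}\ln Z}{\ell^3}\Big\rceil,\quad w=\frac{2q}r .
\]
Then $\epsilon\le w\le1$.

1. \emph{Reduce to pairs.} Color the items by a $k$-wise independent hash function with between $k$ and $2k$ colors. Let $\mathcal X$ and $\mathcal Y$ index the first $\lfloor k/2\rfloor$ and the last $\lceil k/2\rceil$ positions of a $k$-tuple of items. For $i\in\mathcal X$, let $x_i$ be the indicator of the transactions that contain all items of $i$. Set $x_i=0$, however, unless the color of each item equals its position. Define $y_j$ for $j\in\mathcal Y$ in the same way.

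The mean of $x_iy_j$ is then zero or the support of a $k$-itemset. Each $k$-itemset is represented by at most one pair, and it is represented with probability at least $(2k)^{-k}$. It suffices to run the remaining steps for $\Oh(\log M)$ colorings.

2. \emph{Sample transactions.} Draw $N'=\lceil16\epsilon^{-2}\ln Z\rceil$ transactions, and let $s_{ij}$ be the mean of $x_iy_j$ on this sample. By Hoeffding's inequality, all $s_{ij}$ are within $\epsilon/4$ of the true means, except with probability $2/Z$. Put $\sigma_0=\sigma-3\epsilon/4\ge\epsilon/4$, and mark $(i,j)$ if $s_{ij}>\sigma_0$. Then $T=\Ot(1)$. Marked pairs have support at least $\sigma-\epsilon$, and frequent itemsets have $s_{ij}\ge\sigma_0+\epsilon/2$.

3. \emph{Separate the supports.} Let $\mathcal T_q$ be the Chebyshev polynomial of degree $q$, and put
\[
P(s)=\mathcal T_q\Big(1+\frac{2(s-\sigma_0)}w\Big),\quad\varphi(s)=\Big(\frac s{\sigma_0}\Big)^rP(s)^2 .
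\]
We claim that
\begin{equation}\label{eq:gap}
\begin{aligned}
\varphi(s)&\le1&&\text{for }0\le s\le\sigma_0,\\
\varphi(s)&\ge\tfrac14e^{\sqrt{\epsilon qr}}&&\text{for }s\ge\sigma_0+\epsilon/2 .
\end{aligned}
\end{equation}
For $x\ge0$ we have $\mathcal T_q(1+2x)=\cosh(2q\,\mathrm{arsinh}\sqrt x)$. This is increasing in $x$, is at most $e^{2q\sqrt x}$, and is at least $\frac12e^{q\sqrt x}$ when $x\le1$. Taking $x=\epsilon/(2w)$ gives the second bound. For the first, note that $|P|\le1$ on $[\sigma_0-w,\sigma_0]$. Below this window, write $s=\sigma_0-w(1+x)$ with $x>0$. Then $|P(s)|=\mathcal T_q(1+2x)$ and $(s/\sigma_0)^r\le e^{-rw(1+x)}$. Hence
\[
\varphi(s)\le e^{-2q(1+x)+4q\sqrt x}=e^{-2q(1-\sqrt x)^2}\le1 .
\]

4. \emph{Realize $\varphi$ by low-rank matrices.} The polynomial $P$ has degree $q$, and $N's_{ij}$ counts the sampled transactions on which $x_i=y_j=1$. Newton's interpolation formula therefore gives
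\[
P(s_{ij})=\sum_{e=0}^qp_e\binom{N's_{ij}}e=\sum_{|A|\le q}p_{|A|}\,x_i^Ay_j^A .
\]
Here $A$ ranges over sets of sample positions, and $x_i^A$ is the product of the values of $x_i$ on $A$. The $p_e$ are forward differences, so $|p_e|\le2^qP_*$, where $P_*=(6/\epsilon)^q$ bounds $|P|$ on $[0,1]$. The number of sets $A$ is
\[
d\le(eN'/q)^q\le\epsilon^{-3q}.
\]

Independently draw $H=\lceil\sigma_0^{-2r}P_*^4\ln Z\rceil$ sequences $B_h$, each consisting of $r$ uniform sample positions. Define vectors indexed by $A$:
\[
(u_{hi})_A=\frac{p_{|A|}\,x_i^{B_h}x_i^A}{\sqrt{2H\sigma_0^r}},\qquad(v_{hj})_A=y_j^{B_h}y_j^A .
\]
Their weights satisfy
\[
2\mu_{ij}=\frac{P(s_{ij})^2}{\sigma_0^r}\cdot\frac1H\sum_hx_i^{B_h}y_j^{B_h}.
\]
The last sum has independent 0--1 terms of mean $s_{ij}^r$. By Hoeffding's inequality, $|2\mu_{ij}-\varphi(s_{ij})|\le1$ for all pairs, except with probability $2/Z$. Put
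\[
c=\frac{a\epsilon^{2/3}}{2\ell^2},\qquad G=\tfrac14Z^c .
\]
Since $\sqrt{\epsilon qr}\ge2c\ln Z$, the bounds (\ref{eq:gap}) show that unmarked pairs have $\mu_{ij}\le1$ and frequent itemsets have $\mu_{ij}\ge G^2$.

5. \emph{Search.} Take $\gamma=\epsilon^{1/3}/16$. We have
\[
\ln d\le3q\ell\le4a\epsilon^{1/3}\ell^{-2}\ln Z .
\]
It follows that $d^\gamma\le Z^{c/2}$, so $\kappa=\Ot(Z^{-c/2})$. Since $f(\gamma)=\Oh(\epsilon^{-1/3}\ell^2)$, it also follows that $d^{f(\gamma)}=Z^{\Oh(a)}$. Likewise $\sigma_0^{-r}$, $P_*$, $H$, $G$ and the vector entries are at most $Z^{\Oh(a)}$, and each vector is computable in time $\Ot(d)$. All constants in these exponents are absolute. We can therefore choose $a$ so that $\Lambda=\lfloor Z^{1/4000}\rfloor$ meets the conditions of Theorem~\ref{th:search}. Part (ii) of that theorem completes the proof.
\end{proof}

The exponent $2/3$ has a simple origin. Ignoring constants and factors of $\ell$, the logarithm of the gain is $\sqrt{\epsilon q\ln Z}$. The logarithm of the state preparation time, with the largest affordable table, is $q^2/\ln Z$. The two balance at $q=\epsilon^{1/3}\ln Z$. If the polynomial or the intersections are omitted, or if Theorem~\ref{th:table} is replaced by a cost of $\sqrt d$, the same calculation saves only order $\epsilon$.

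Steps 2--5 use only that $x_i$ and $y_j$ are 0--1 functions on a space that can be sampled. With Theorem~\ref{th:search}(i), they find a pair of mean at least $\sigma-\epsilon$ in time $\Ot(Z^{(1-c)/2})$ whenever some pair has mean at least $\sigma$. This has consequences outside ARM.

\begin{corollary}
For each fixed $0<\epsilon\le\frac12$ there is $c=\Omega(\epsilon^{2/3}/\log^2(1/\epsilon))$ such that the following hold with high probability, in the same model.

(i) Given oracle access to two sets of $M$ points in $\{0,1\}^n$, a pair with one point from each set and Hamming distance at most $1+\epsilon$ times the minimum can be found in time $\Ot(nM^{1-c})$.

(ii) Given a CNF formula of polynomial size on $n$ variables, an assignment whose fraction of satisfied clauses is within $\epsilon$ of the optimum can be found in time $2^{(1-c)n/2}\,\mathrm{poly}(n)$.
\end{corollary}

\begin{proof}
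(i) We use the random parities of \cite{KOR}. For $R\ge1$, choose an affine parity that includes each coordinate with probability $1/(4R)$ and has a uniform constant term. Let a transaction consist of the points on which it vanishes. A pair at distance $\Delta$ has support $\frac14[1+(1-\frac1{2R})^\Delta]$. This decreases by more than $\epsilon/32$ between $\Delta=R$ and $\Delta=(1+\epsilon)R$. Run the search with tolerance $\epsilon/32$ and the threshold for $\Delta=R$, for every power $R$ of $1+\epsilon$ between 1 and $2n$. Run it once more with $R=1$ and $\sigma=\frac12$ to detect distance zero. The closest pair returned is within a factor $(1+\epsilon)^2$ of the minimum, and we rescale $\epsilon$.

(ii) Split the variables into two halves, as in \cite{Williams}. For a clause, let $\alpha$ and $\beta$ indicate whether the two half-assignments satisfy it. Create two transactions, with $(x_i,y_j)=(\alpha,1)$ and $(x_i,y_j)=(1-\alpha,\beta)$. The support of a pair is half the fraction of satisfied clauses. Try all thresholds that are positive multiples of $\epsilon/4$, with tolerance $\epsilon/4$, and keep the best assignment.
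\end{proof}

\emph{2. Mining strongly associated pairs.} Ref.~\cite{Yu1} expects a speedup when most pairs of items are only weakly associated. We make this precise using the leverage
\[
\lev(i,j)=\supp(\{i,j\})-\supp(\{i\})\supp(\{j\}).
\]
The next result is a quantum counterpart of the outlier correlation algorithms of \cite{Valiant,KKK}, and it uses their sampled tensor powers.

\begin{theorem}\label{th:lev}
For each $\delta\in(0,1]$ there is $c>0$ with the following property. Let $M^{-c}\le\rho\le\frac14$ and $\tau=\frac12\rho^{1+\delta}$, and let $t$ be the number of pairs of distinct items with $|\lev|\ge\tau$. With high probability, a list of such pairs that includes all those with $|\lev|\ge\rho$ can be found in quantum time $\Ot(M^{1-c}\sqrt{t+1}+tM^{1/50})$.
\end{theorem}

\begin{proof}
Draw two uniform transactions $e,e'$ and a uniform bit $\beta$, and put $x_i=\beta(D_{ei}-D_{e'i})$. Then $\mathbb E\,x_ix_j=\lev(i,j)$. Exclude the diagonal by coloring, as in step 1 of Theorem~\ref{th:main}, so that $Z=M^2$. Let $a>0$ be small in terms of $\delta$, and put $c=a\delta/8$.

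A fixed sample of $\Oh(\tau^{-2}\log M)$ draws estimates all leverages within $\tau/2$ with high probability. Mark a pair if its estimate exceeds $3\tau/2$ in magnitude. Marked pairs have $|\lev|\ge\tau$, unmarked pairs have $|\lev|\le2\tau$, and $T=\Ot(Z^{2c})$.

Let $q$ be the least integer for which $g=(2\tau)^{-q}\ge Z^a$. As $2\tau\ge Z^{-a}$, we have $g\le Z^{2a}$. Take $H=1$ and $d=\lceil g^3\rceil$. Each coordinate of $v_j$ is the product of the values of $x_j$ on $q$ fresh draws, which are shared by all items. Define $u_i$ in the same way and scale it by $g/(2d)$. By Hoeffding's inequality, with high probability all represented pairs satisfy
\[
\big|u_i\cdot v_j-\tfrac g2\lev(i,j)^q\big|\le\tfrac12 .
\]
So unmarked pairs have $\mu_{ij}\le1$. Since $g\rho^q\ge g^{\delta/2}$, pairs with $|\lev|\ge\rho$ are heavy for $G=g^{\delta/2}/4$. With $\gamma=\delta/12$ we get $\kappa=\Ot(g^{-\delta/4})\le\Ot(M^{-c})$. For small enough $a$, Theorem~\ref{th:search}(ii) applies.
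\end{proof}

For example, take $\delta=1$ and suppose that the columns are uniformly random apart from one planted pair of leverage at least $\rho$. If $N$ is at least a large multiple of $\rho^{-4}\log M$, then $t=1$ with high probability. This is the light bulb problem \cite{Valiant}. It is solved in time $\Ot(M^{1-c})$, with one constant $c$ for all $\rho\ge M^{-c}$.

Table~\ref{tab:compare} compares the bounds for arbitrary databases.

\begin{table}[t]
\caption{\label{tab:compare}Time to find one frequent pair in an arbitrary database, for a constant threshold and a small fixed tolerance $\epsilon$. Logarithmic factors are omitted, and $\widetilde\Omega$ hides powers of $\log(1/\epsilon)$.}
\begin{ruledtabular}
\begin{tabular}{lc}
Algorithm&Time complexity\\ \hline
Classical sampling&$M^2$\\
Classical hashing&$M^{2-\Theta(\epsilon)}$\\
Classical polynomial method&$M^{2-\widetilde\Omega(\epsilon^{1/3})}$\\
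Quantum search&$M$\\
Quantum search with hashing&$M^{1-\Theta(\epsilon)}$\\
This work&$M^{1-\widetilde\Omega(\epsilon^{2/3})}$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\emph{Conclusion.---}We have shown that, with read--write quantum memory and a small fixed tolerance, sampling the pure state of a matrix mines frequent itemsets with a larger saving in the exponent than hashing gives. No assumption on the database is needed, and the same saving holds for approximate closest pair and approximate MAX-SAT. The constant in the exponent is very small, so we make no practical claim. Our saving $\epsilon^{2/3}$ also falls short of the classical saving $\epsilon^{1/3}$. Whether a quantum algorithm can attain the square root of that classical running time remains open.

\begin{thebibliography}{99}
\bibitem{Grover} L. K. Grover, in \emph{Proc. STOC} (1996).
\bibitem{AA} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Contemp. Math. \textbf{305}, 53 (2002).
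\bibitem{IM} P. Indyk and R. Motwani, in \emph{Proc. STOC} (1998).
\bibitem{ALRW} A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten, in \emph{Proc. SODA} (2017).
\bibitem{Valiant} G. Valiant, J. ACM \textbf{62}, 13 (2015).
\bibitem{ACW} J. Alman, T. M. Chan, and R. Williams, in \emph{Proc. FOCS} (2016).
\bibitem{LMP} T. Laarhoven, M. Mosca, and J. van de Pol, Des. Codes Cryptogr. \textbf{77}, 375 (2015).
\bibitem{CL} A. Chailloux and J. Loyer, in \emph{Proc. ASIACRYPT} (2021).
\bibitem{ACLWZ} S. Aaronson, N.-H. Chia, H.-H. Lin, C. Wang, and R. Zhang, in \emph{Proc. CCC} (2020), arXiv:1911.01973.
\bibitem{Apriori} R. Agrawal and R. Srikant, in \emph{Proc. VLDB} (1994).
\bibitem{Yu1} C.-H. Yu, F. Gao, Q.-L. Wang, and Q.-Y. Wen, arXiv:1512.02420.
\bibitem{Yu2} C.-H. Yu, F. Gao, Q.-L. Wang, and Q.-Y. Wen, Phys. Rev. A \textbf{94}, 042311 (2016), arXiv:1605.07444.
\bibitem{SM} R. D. Shah and N. Meinshausen, J. Mach. Learn. Res. \textbf{15}, 629 (2014).
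\bibitem{OpenAI} OpenAI, \emph{Polynomial-time unitary synthesis from a Boolean oracle}, preprint, github.com/openai/math (October 2026).
\bibitem{Toivonen} H. Toivonen, in \emph{Proc. VLDB} (1996).
\bibitem{Ambainis} A. Ambainis, SIAM J. Comput. \textbf{37}, 210 (2007).
\bibitem{KP} I. Kerenidis and A. Prakash, in \emph{Proc. ITCS} (2017).
\bibitem{YLC} T. J. Yoder, G. H. Low, and I. L. Chuang, Phys. Rev. Lett. \textbf{113}, 210501 (2014).
\bibitem{Rosenthal} G. Rosenthal, arXiv:2111.07992.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, in \emph{Proc. STOC} (2019).
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, SIAM J. Comput. \textbf{41}, 1704 (2012).
\bibitem{GVL} G. H. Golub and C. F. Van Loan, \emph{Matrix Computations}, 4th ed. (Johns Hopkins University Press, 2013).
\bibitem{BDH} H. Buhrman, C. D\"urr, M. Heiligman, P. H{\o}yer, F. Magniez, M. Santha, and R. de Wolf, SIAM J. Comput. \textbf{34}, 1324 (2005).
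\bibitem{KOR} E. Kushilevitz, R. Ostrovsky, and Y. Rabani, SIAM J. Comput. \textbf{30}, 457 (2000).
\bibitem{Williams} R. Williams, Theor. Comput. Sci. \textbf{348}, 357 (2005).
\bibitem{KKK} M. Karppa, P. Kaski, and J. Kohonen, in \emph{Proc. SODA} (2016), arXiv:1510.03895.
\end{thebibliography}

\end{document}
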